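# Adaptive Filtering for Estimation of a Diffusion Constant from Causal Approximations: the Exact Price of an Unknown Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X_t$ be a diffusion in $\mathbb R^d$ with additive noise $\sigma\,dW_t$ and an unknown drift of bounded mean energy, where $\sigma$ lies in a given compact interval. The only data are a process $Y_t$, $0\le t\le1$, which is causal (it does not anticipate the noise) and stays within distance $\rho$ of $X_t$ in the $L_p$ norm in time, $2\le p\le\infty$. Neither $\rho$ nor the mechanism generating $Y_t$ is known. We prove that the smallest error on $\sigma$ which one estimator can guarantee with high probability, for all small $\rho$ at once, is asymptotically
$$\big(2\sigma^2\rho^2\log\log(1/\rho)\,/\,\Lambda_p\big)^{1/4}.$$
The constant $\Lambda_p$ is given by the ground state energy of an anharmonic oscillator, and $\Lambda_\infty$ is the principal Dirichlet eigenvalue of the unit ball. The bound is approached by nonlinear filters whose scale is selected from the data. For known $\rho$ and drifts regular in mean square, the iterated logarithm disappears and we compute the limiting minimax error probability. Without causality we obtain the same optimal adaptive rate, but not the constant. We also show that confidence intervals cannot adapt to $\rho$.

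## 1 Introduction

Reduced stochastic models are usually fitted to data which they did not generate. The recorded signal $Y_t$ may have been smoothed, delayed or rounded, or may come from a finer dynamics, and it resembles the model diffusion $X_t$ only above some small scale. Estimators which use the data below that scale are inconsistent.

The classical remedy is sub-sampling [20]. Azencott, Beri and Timofeyev [2] determined the admissible time steps when $X_t$ is an Ornstein-Uhlenbeck (OU) process and $Y_t$ is its average over a window of length $\varepsilon$. Sub-sampled moment estimators were later analyzed for wider classes of processes [3], and under the sole hypothesis that $Y_t$ is close to $X_t$ in $L_4$ [4]. In these works the time step is tuned to the accuracy of the approximation.

The last section of [2] raises two problems. One is to handle arbitrary approximations converging in $L_p$. The other is to select and test the scale from the data, since the accuracy is seldom known. For periodic multiscale Langevin equations, linear filtering gives asymptotically unbiased estimators which do not need the small parameter [1,10]. Lindner et al. [18] select the time step from the lengths of monotone runs; their rule rests on a limit theorem for the exact diffusion rather than on an error bound. Exact efficiency bounds are known for independent Gaussian measurement noise [21], and there is a minimax theory for transport perturbations of independent samples [8]. These results do not say how well a diffusion can be estimated from an approximation of unknown nature and size.

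We answer this question for a scalar diffusion constant. Suppose that $dX_t=b_t\,dt+\sigma\,dW_t$ on $[0,1]$, with $E\int|b_t|^2dt$ bounded and $\sigma$ in a compact interval. Suppose that $Y_t$ is causal and that $\int_0^1\|Y_t-X_t\|^pdt\le\rho^p$, for a given norm and a given $p\ge2$. If $\rho$ is unknown, the best error which can be guaranteed with high probability is
$$|\hat\sigma-\sigma|\;\simeq\;\Lambda_p^{-1/4}\sqrt\sigma\;\varphi(\rho),\qquad \varphi(\rho)=\rho^{1/2}\big(2\log\log(1/\rho)\big)^{1/4}, \tag{1}$$
where $\Lambda_p$ is the variational constant (5). Every larger constant is achieved, and every smaller one fails for all estimators.

The estimator has a mechanical description. A particle is tied to the observed path by an anharmonic spring, and $\sigma^2$ is read from the configurational temperature of the spring. The spring potential is minus the logarithm of a Schrödinger ground state. The same spring also generates the least favorable observations, which explains why the upper and lower bounds meet.

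Several ingredients are borrowed. Lifshits and Setterqvist [17] studied the pursuit of a Brownian path by such a particle, and found that the least kinetic energy in a corridor solves a minimum Fisher information problem. Minimum Fisher information, and the error criterion of Section 6, come from Huber's robust statistics [12,13]. The configurational temperature is due to [22,7]. The scale is selected by Lepski's method [15,16], in the form given in [11]. Mixtures over scales and truncated second moments are standard in adaptive testing [23,14]. Our contributions are the identity (11), which controls the filter under every causal perturbation, the matching construction of Section 5, and the resulting law (1).

The main result is Theorem 1. Section 2 describes the model, and Section 3 introduces the filters, which are analyzed at a fixed scale in Section 4. Section 5 constructs the least favorable approximations. Sections 6 and 7 treat known and unknown accuracy. Section 8 compares the filter with quadratic estimators, and Section 9 returns to the two OU parameters on long time intervals.

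## 2 Diffusion Model and Indirect Observations

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, $|f|_2$ for the $L_2$ norm of a function of time, $\nabla^2$ for the Laplacian, and $\Phi$ for the standard normal distribution function. Errors are measured in a fixed norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. We fix $p\in[2,\infty]$, its conjugate exponent $q$, an interval $S=[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$, and a number $\bar b>0$.

On a filtered probability space carrying a $d$-dimensional $(\mathcal F_t)$-Brownian motion $W$, let $X$ be an adapted process with
$$dX_t=b_t\,dt+\sigma\,dW_t,\qquad \sigma\in S,\qquad E\int_0^1|b_t|^2dt\le\bar b^2, \tag{2}$$
where $b$ is progressively measurable.

**Definition 1** A *model of accuracy* $\rho$ consists of such a process $X$ and a measurable process $Y$ such that, almost surely,
$$\Big(\int_0^1\|Y_t-X_t\|^p\,dt\Big)^{1/p}\le\rho. \tag{3}$$
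For $p=\infty$ the left side is the essential supremum. An *estimator* is a Borel function of the path $Y\in L_2([0,1];\mathbb R^d)$. □

**Definition 2** A model is *causal* if $Y$ is progressively measurable. We denote by $\mathcal C(\rho)$ the class of causal models of accuracy $\rho$, and by $\mathcal C'(\rho)$ the subclass in which
$$E|b_t-b_u|^2\le\bar b^2|t-u|. \tag{4}$$ □

Averages over a past window, delays, rounding and independent measurement errors are all causal. The stationary OU process, with $b_t=-\gamma X_t$, satisfies (2) and (4) when $\gamma$ is small enough in terms of $\bar b$. All our lower bounds use only this process, with any such $\gamma$ fixed and known.

If a causal $Y$ satisfies (3) only on an event, replace $Y_t$ by $X_t$ at the times when $\int_0^t\|Y-X\|^p>\rho^p$ (for $p=\infty$, when $\|Y_t-X_t\|>\rho$). This gives a model in $\mathcal C(\rho)$ with the same data on that event. Our upper bounds therefore persist, with the probability that (3) fails added to them. By Markov's inequality, this covers moment hypotheses such as the one in [4].

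Define
$$\Lambda_p=\inf\Big\{\int|\nabla\psi|^2:\ \psi\in H^1(\mathbb R^d),\ \int\psi^2=1,\ \int\|x\|^p\psi^2\le1\Big\},\qquad p<\infty, \tag{5}$$
and let $\Lambda_\infty$ be the principal Dirichlet eigenvalue of $-\nabla^2$ on $\{\|x\|<1\}$. If $\lambda$ is the ground state energy of $-\nabla^2+\|x\|^p$, the Appendix shows that
$$\Lambda_p=\frac{p\lambda}{p+2}\Big(\frac{2\lambda}{p+2}\Big)^{2/p}.$$
For example, $\Lambda_2=d^2/4$ for the Euclidean norm, and $\Lambda_\infty=d\pi^2/4$ for the maximum norm.

Below, constants $C$ may depend on the fixed quantities, including the chosen potential and time window. They never depend on the model, on $\rho$, or on the scale $\ell$.

## 3 Confining Potentials and Nonlinear Filters

**Definition 3** A *confining potential* is a $C^2$ function $U$ on an open convex set $\mathcal D\subset\mathbb R^d$ such that $\operatorname{Hess}U\ge c_0I$ for some $c_0>0$, $U\to\infty$ at $\partial\mathcal D$, and $|\nabla U|+|\operatorname{Hess}U|\in L_4(\mu)$. Here $\mu$ is the probability measure on $\mathcal D$ proportional to $e^{-2U}dx$.

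It is a *filter potential* if moreover $\mathcal D=\mathbb R^d$, $U$ is smooth, and both $U$ and
$$V=|\nabla U|^2-\nabla^2U$$
have bounded Hessians. □

We associate with $U$ the numbers
$$K=\mu(|\nabla U|^2),\qquad m=\big\|\,\|x\|\,\big\|_{L_p(\mu)},\qquad G=\big\|\,\|\nabla V\|_*\big\|_{L_q(\mu)},$$
the last one for filter potentials only. Note that $G>0$, since otherwise $e^{-U}$ would be a square integrable eigenfunction of the Laplacian. The following lemma is proved in the Appendix.

**Lemma 1** *Let $\eta>0$. There is a filter potential with $G/(2K^{3/2})\le(1+\eta)\Lambda_p^{-1/2}$, and there is a confining potential with $Km^2\le(1+\eta)\Lambda_p$.*

Let $U$ be confining and let $\vartheta$ be a smooth cut-off function. The functions $\vartheta(U/n)$ have compact support in $\mathcal D$, tend to 1, and have gradients tending to 0 in $L_4(\mu)$. Integration by parts therefore gives $\mu(\nabla U)=0$ and $\mu(\nabla^2U)=2K$. For the same reason, the Dirichlet form $\frac12\mu(|\nabla f|^2)$ is conservative [9, Section 1.6], and its domain contains the components of $\nabla U$. Hence the equation
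$$d\xi_t=-\ell^{-2}\nabla U(\xi_t)\,dt+\ell^{-1}dW_t,\qquad \xi_0\sim\mu, \tag{6}$$
has a stationary reversible solution, which stays in $\mathcal D$.

**Lemma 2** *Let $\xi$ solve* (6), *with $\ell\le1$.*

*(a) For $f\in L_2(\mu)$, the average of $f(\xi_t)$ over an interval of length $u$ has variance at most $C\ell^2\mu(f^2)/u$.*

*(b) $E|\nabla U(\xi_t)-\nabla U(\xi_u)|^2\le C|t-u|/\ell^2$.*

*(c) Let $\ell\le h\le1$. Let $H$ be any process on an interval $J\subset[0,1]$ with $E|H|_2^2\le C$ and $E|H_t-H_u|^2\le C|t-u|/h^2$. Then $E\big|\int_J\nabla U(\xi_t)\cdot H_t\,dt\big|\le C'(\ell/h)^{1/2}$.*

*Proof.* The Brascamp-Lieb inequality [6] gives $\operatorname{Var}_\mu f\le(2c_0)^{-1}\mu(|\nabla f|^2)$. Correlations of $\xi$ thus decay at least as fast as $e^{-c_0t/\ell^2}$, which proves (a). The spectral theorem gives $E|f(\xi_t)-f(\xi_0)|^2\le t\ell^{-2}\mu(|\nabla f|^2)$, which proves (b).

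For (c), divide $J$ into at most $2/(\ell h)$ equal blocks of length at most $\ell h$, and denote block averages by a bar. With $g=\nabla U(\xi)$,
$$\int_J g\cdot H=\int_J g\cdot(H-\bar H)+\int_J\bar g\cdot H .$$
We have $E|H-\bar H|_2^2\le C\ell/h$ by hypothesis, and $E|\bar g|_2^2\le C\ell/h$ by (a). The Cauchy-Schwarz inequality concludes the proof. □

**Definition 4** Fix a filter potential $U$ and a window $J=[t_0,t_1]\subset(0,1]$ of length $\tau$. Write $\langle\cdot\rangle$ for time averages over $J$. Given a scale $\ell\in(0,\sqrt{t_0}\,]$ and a preliminary value $s\in S$, the *filter* $z$ solves
$$\dot z_t=\frac s\ell\,\nabla U(y_t),\qquad y_t=\frac{Y_t-z_t}{s\ell},\qquad z_{t_0}=\frac1{\ell^2}\int_{t_0-\ell^2}^{t_0}Y_t\,dt .$$
The *fixed scale estimator* $\hat\sigma_\ell\ge0$ is defined by
$$\hat\sigma_\ell^2=2s^2\,\frac{\langle|\nabla U(y)|^2\rangle}{\langle\nabla^2U(y)\rangle}. \tag{7}$$ □

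The time $\ell^2$ plays the part of the sub-sampling step. The noise and bias of $\hat\sigma_\ell$ will be governed by
$$v=\frac1{2\sqrt{K\tau}},\qquad\beta=\frac{G\,\tau^{-1/p}}{4K}.$$
Since $4v\beta=\tau^{-1/2-1/p}G/(2K^{3/2})$, Lemma 1 shows that
$$\inf\,4v\beta\le\Lambda_p^{-1/2}, \tag{8}$$
where the infimum runs over filter potentials and windows $J=[t_0,1]$.

## 4 Fixed Scale Filtering

In a causal model, let $s$ be $\mathcal F_{t_0}$-measurable, and set
$$x_t=\frac{X_t-z_t}{s\ell},\qquad N=\frac1{\sqrt{K\tau}}\int_J\nabla U(x_t)\cdot dW_t,\qquad D=\int_J\nabla U(x_t)\cdot b_t\,dt .$$
Causality makes $x$ adapted, so that $N$ is an Itô integral. We denote its quadratic variation by $[N]$.

**Proposition 1 (Expansion of $\hat\sigma_\ell$)** *Fix $U$, $J$ and $\eta>0$. There are $\omega>0$ and $C$ with the following property. For every $\rho\ge0$, every model in $\mathcal C(\rho)$, and all $\ell$, $s$ as above, there is an event $E_\ell$ with*
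$$P(E_\ell)\le C\chi,\qquad\chi=\ell+\rho/\ell,$$
*such that on $\{|s-\sigma|\le\omega\}\setminus E_\ell$,*
$$|\hat\sigma_\ell-\sigma-\sigma v\ell N|\le(1+\eta)\frac{\beta\rho}\ell+\eta\,\sigma v\ell\,(1+|N|)+C\ell|D|, \tag{9}$$
$$|[N]-1|\le\eta,\qquad|D|\le C|b|_2. \tag{10}$$
*For models in $\mathcal C'(\rho)$ we also have $E|D|\le C(\chi+\sqrt\ell)$.*

*Proof.* **Step 1: an exact identity.** Put $\kappa=\sigma/s$ and $r=(Y-X)/(s\ell)$. Then $y=x+r$, and $|r|_2\le C\rho/\ell$ because $p\ge2$. Moreover
$$dx=-\ell^{-2}\nabla U(y)\,dt+\kappa\ell^{-1}dW+(s\ell)^{-1}b\,dt .$$
Let $\Theta=\ell^2\big(U(x_{t_1})-U(x_{t_0})\big)/\tau$. Itô's formula for $U(x)$ gives
$$\langle\nabla U(x)\cdot\nabla U(y)\rangle-\frac{\kappa^2}2\langle\nabla^2U(x)\rangle=\kappa\ell\sqrt{K/\tau}\,N+\frac{\ell D}{s\tau}-\Theta .$$
Set $A=\langle|\nabla U(y)|^2\rangle$, $B=\frac12\langle\nabla^2U(y)\rangle$ and $V_\kappa=|\nabla U|^2-\kappa^2\nabla^2U$. Polarizing the scalar product, we obtain
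$$A-\kappa^2B=\kappa\ell\sqrt{K/\tau}\,N+\tfrac12\langle V_\kappa(y)-V_\kappa(x)\rangle+\tfrac12\langle|\nabla U(y)-\nabla U(x)|^2\rangle+\frac{\ell D}{s\tau}-\Theta. \tag{11}$$
No derivative or increment of $Y-X$ occurs in this identity.

**Step 2: comparison with a stationary diffusion.** Let $\mu_\kappa\propto e^{-2U/\kappa^2}dx$. On an enlarged space, draw $\xi_{t_0}$ from $\mu_\kappa$ using independent randomness, and solve
$$d\xi=-\ell^{-2}\nabla U(\xi)\,dt+\kappa\ell^{-1}dW\quad\text{on }J.$$
Given $\mathcal F_{t_0}$, this is (6) with potential $U/\kappa^2$ and scale $\ell/\kappa$. Since $\kappa$ stays in a compact subset of $(0,\infty)$, Lemma 2(a) holds conditionally, with uniform constants.

The difference $w=x-\xi$ is absolutely continuous, and
$$\dot w=-\ell^{-2}\big(\nabla U(\xi+w+r)-\nabla U(\xi)\big)+(s\ell)^{-1}b.$$
The Hessian bounds give, almost everywhere,
$$\frac d{dt}|w|\le-c_0\ell^{-2}|w|+C\ell^{-2}|r|+C\ell^{-1}|b|.$$
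By Gronwall's lemma and Young's convolution inequality,
$$|w|_2+\ell\sup_J|w|\le C\big(\ell|w_{t_0}|+|r|_2+\ell|b|_2\big).$$
The average of $|Y-X|$ over $[t_0-\ell^2,t_0]$ is at most $C\rho/\ell$, so $E|X_{t_0}-z_{t_0}|^2\le C\chi^2$. Consequently
$$E\big(|w|_2^2+\ell^2|x_{t_0}|^2+\ell^2|x_{t_1}|^2\big)\le C\chi^2,\qquad E|\Theta|\le C\chi^2. \tag{12}$$

Under (4), the proof of Lemma 2(c), which uses only part (a), applies with $H=b$ and $h=1$. Together with (12), it gives $E|D|\le C(\chi+\sqrt\ell)$.

Let $f$ be one of the functions $|\nabla U|^2$, $\nabla^2U=|\nabla U|^2-V$, $\|\nabla V\|_*^q$ and $|\cdot|^2$. Each satisfies $|f(x)-f(x')|\le C(1+|x|+|x'|)|x-x'|$. For $\chi\le1$, Lemma 2(a) and (12) therefore give
$$E|\langle f(x)\rangle-\mu_\kappa(f)|+E|\langle f(y)\rangle-\mu_\kappa(f)|\le C\chi. \tag{13}$$

**Step 3: conclusion.** Let $\delta\in(0,1)$. If $\chi>\delta$, let $E_\ell$ be the whole space. Otherwise, let $E_\ell$ be the event that $|\Theta|>\delta\chi$ or that one of the differences in (13) exceeds $\delta$. In both cases $P(E_\ell)\le C\chi/\delta$. Choose $\omega$ so that $|s-\sigma|\le\omega$ implies $|\kappa-1|\le\delta$ and $|\mu_\kappa(f)-\mu(f)|\le\delta$ for the four functions $f$.

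We work on $\{|s-\sigma|\le\omega\}\setminus E_\ell$, and write $o(1)$ for quantities which tend to 0 uniformly with $\delta$. Then $A$, $B$ and $\langle|\nabla U(x)|^2\rangle$ all equal $K+o(1)$, which gives (10). Also $\langle|r|^2\rangle\le C\delta\rho/\ell$. Taylor's formula and Hölder's inequality yield
$$|\langle V(y)-V(x)\rangle|\le\langle\|\nabla V(x)\|_*^q\rangle^{1/q}\,\frac{\tau^{-1/p}\rho}{s\ell}+C\langle|r|^2\rangle\le(G+o(1))\frac{\tau^{-1/p}\rho}{\sigma\ell}.$$
The same final bound holds for $V_\kappa=\kappa^2V+(1-\kappa^2)|\nabla U|^2$, because $|\langle|\nabla U(y)|^2-|\nabla U(x)|^2\rangle|\le C\rho/\ell$. The third and the last terms on the right of (11) are $o(1)\chi$. Finally,
$$\hat\sigma_\ell-\sigma=\frac{s\,(A-\kappa^2B)}{\sqrt B\,(\sqrt A+\kappa\sqrt B)}=\Big(\frac\sigma{2K}+o(1)\Big)(A-\kappa^2B).$$
Inserting (11) and taking $\delta$ small proves (9). □

We shall combine Proposition 1 with the exponential martingale inequality
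$$P\big(|N|>u,\ [N]\le1+\eta\big)\le2\exp\Big(-\frac{u^2}{2(1+\eta)}\Big). \tag{14}$$

**The preliminary value.** For $U=|x|^2/2$ the filter is the exponential filter used in [1]. In this case $\hat\sigma_\ell^2=2\langle|Y-z|^2\rangle/(d\ell^2)$ does not depend on $s$, so Proposition 1 may be applied with $s=\sigma$.

Given $t_0$ and a small number $\rho_0$, compute this estimator on the window $[t_0/2,t_0]$ with $\ell=\sqrt{\rho_0}$, and project it on $S$. From now on $s$ denotes the result. It is $\mathcal F_{t_0}$-measurable, and (9), (10) and (14) show that, for each $\omega>0$,
$$\sup_{\mathcal C(\rho_0)}P(|s-\sigma|>\omega)\to0\qquad\text{as }\rho_0\to0. \tag{15}$$

## 5 Least Favorable Approximations

We now disguise an OU process with diffusion constant $\sigma+\delta$ as an exactly observed OU process with constant $\sigma$.

Fix $\sigma$ in the interior of $S$, a confining potential $U$ with $m<\infty$, and $\eta\in(0,1/2)$. Under a reference probability $Q$, let $Y$ be the stationary solution of $dY=-\gamma Y\,dt+\sigma\,dW^0$. Taking $X=Y$, this is a model in $\mathcal C'(\rho)$ for every $\rho$.

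Let $\xi$ solve (6) driven by $W^0$, with $\xi_0$ measurable for $\mathcal F_0$ and independent of $Y_0$. For small $\delta\ne0$ put
$$\theta_t=\frac\delta{(\sigma+\delta)\ell}\big(\nabla U(\xi_t)-\gamma\ell^2\xi_t\big),\qquad a=\frac{|\delta|\sqrt K}{\sigma\ell},\qquad\rho=(1+\eta)\,m\,|\delta|\,\ell. \tag{16}$$
Let $t^*$ be the first time at which $\int_0^t|\theta|^2=(1+\eta)a^2$ or, if $p<\infty$, $\int_0^t\|\xi\|^p=(1+\eta)^pm^p$. Set
$$\Omega_0=\{t^*>1\},\qquad M=\int_0^{t^*\wedge1}\theta\cdot dW^0,\qquad Z=\exp\big(M-\tfrac12[M]\big).$$

**Proposition 2 (Disguised Diffusions)** *For small $\delta$ and $\ell$ we have $Q(\Omega_0^c)\le C\ell^2$. There is a model $P$ in $\mathcal C'(\rho)$, whose hidden process is the stationary OU process with parameters $\gamma$ and $\sigma+\delta$, such that for all Borel sets $F$ of paths*
$$P(\text{the observed path lies in }F)\ge E_Q\big[Z\,1_{\Omega_0}1_F(Y)\big]-o(1). \tag{17}$$
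*Here $o(1)\to0$ as $(\delta,\ell)\to0$, uniformly in $F$.*

*Proof.* Since $E_Q|\theta_t|^2/a^2\to1$, the first claim follows from Lemma 2(a) and Chebyshev's inequality.

By (6) and (16), the process $X'=Y+\delta\ell\xi$ satisfies
$$dX'=-\gamma X'dt+(\sigma+\delta)(dW^0-\theta\,dt).$$
Let $f_\sigma$ be the stationary OU density, and put $Z_0=f_{\sigma+\delta}(X_0')/f_\sigma(Y_0)$. As $[M]$ is bounded, $dP=Z_0Z\,dQ$ defines a probability. Under $P$, the variable $X'_0$ has density $f_{\sigma+\delta}$, and $W_t=W^0_t-\int_0^{t\wedge t^*}\theta$ is a Brownian motion on $[0,1]$ by Girsanov's theorem.

Let $X$ solve $dX=-\gamma X\,dt+(\sigma+\delta)\,dW$ with $X_0=X_0'$. It is a stationary OU process under $P$, and it coincides with $X'$ up to $t^*$. Take as observation $Y_t$ for $t<t^*$ and $X_t$ afterwards. The observation error is $-\delta\ell\,\xi_t1_{t<t^*}$, which is causal and satisfies (3).

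On $\Omega_0$ the observed path is $Y$. Hence (17) holds with error $E_Q[Z|Z_0-1|]=E_Q|Z_0-1|$, which tends to 0 by Scheffé's lemma. □

Eliminating $\ell$ from (16) gives the relation behind all our lower bounds:
$$\delta^2=\frac{a\,\sigma\rho}{(1+\eta)\sqrt{Km^2}}. \tag{18}$$

## 6 Indirect Estimation with Known Accuracy

The case of known $\rho$ is the benchmark against which the cost of adaptation is measured.

**Proposition 3 (Exact Minimax Error Probability)** *For every $c>0$,*
$$\lim_{\rho\to0}\ \inf_{\hat\sigma}\ \sup_{\mathcal C'(\rho)}\ \max_\pm P\big(\pm(\hat\sigma-\sigma)>c\sqrt\rho\,\big)=\Phi\Big(-\frac{c^2\sqrt{\Lambda_p}}{\sigma_+}\Big).$$

*Proof.* For the upper bound, use (7) with $J=[t_0,1]$, $\rho_0=\rho$ and $\ell=2\beta\sqrt\rho/c$. Consider any sequence of models with $\rho\to0$. By (15) and Proposition 1, in which $\eta$ is arbitrary, $[N]\to1$ and $D\to0$ in probability. Thus $N$ is asymptotically standard normal, and
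$$\Big|\frac{\hat\sigma_\ell-\sigma}{\sqrt\rho}-\frac{2\sigma v\beta}c\,N\Big|\le\frac c2+o_P(1).$$
Both error probabilities are at most $\Phi(-c^2/(4v\beta\sigma_+))+o(1)$, and (8) gives the upper bound.

For the lower bound, take $c'>c$. Apply Proposition 2 with $\delta=\pm c'\sqrt\rho$ and $\ell=\sqrt\rho/((1+\eta)mc')$, using the same $\xi$ for both signs. By (18), $a=(1+\eta)c'^2\sqrt{Km^2}/\sigma$. Under $Q$, Lemma 2(a) shows that $N_0=K^{-1/2}\int_0^1\nabla U(\xi)\cdot dW^0$ is asymptotically standard normal, and
$$\log Z^\pm=\pm aN_0-a^2/2+o_Q(1). \tag{19}$$
The event $\{\hat\sigma\le\sigma\}$ is an error under $P^+$, and its complement is an error under $P^-$. By (17) and Fatou's lemma, the sum of their probabilities is at least
$$E_Q\big[\min(Z^+,Z^-)1_{\Omega_0^+\cap\Omega_0^-}\big]-o(1)\ge2\Phi(-a)-o(1).$$
Let $c'\downarrow c$, $\sigma\uparrow\sigma_+$ and $\eta\downarrow0$, and choose $U$ by Lemma 1. □

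The same construction limits what any test of a scale can establish. As in nonparametric inference [19], even perfect data cannot certify an accuracy better than the prior one.

**Proposition 4 (Confidence Intervals do not Adapt)** *Let $0<\alpha<1/2$. For each $\rho$, let $I$ be an interval computed from $Y$ which contains the diffusion constant with probability at least $1-\alpha$ in every model of $\mathcal C(\rho)$. Then, for exact OU data with $\sigma$ interior to $S$, and for every $c>0$,*
$$\liminf_{\rho\to0}Q\big(\operatorname{length}(I)\ge c\sqrt\rho\,\big)\ge1-\alpha-\Phi\big(\Phi^{-1}(\alpha)+c^2\sqrt{\Lambda_p}/\sigma\big).$$

*Proof.* Take $\delta=c\sqrt\rho$ in Proposition 2, and let $F=\{\sigma+\delta\notin I\}$. By (17), $E_Q[Z1_{\Omega_0}1_F]\le\alpha+o(1)$. Hence, for any $u>0$,
$$Q(F)\le E_Q(1-Z/u)_++\alpha/u+o(1).$$
For $u=\exp(a\Phi^{-1}(\alpha)+a^2/2)$, the right side tends to $\Phi(\Phi^{-1}(\alpha)+a)$ by (19). Also $Q(\sigma\notin I)\le\alpha$. Outside these two events, $I$ contains both $\sigma$ and $\sigma+\delta$. We conclude by (18) and Lemma 1. □

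## 7 Adaptive Filtering for Unknown Accuracy

When $\rho$ is unknown, the disguise of Section 5 may be placed at any one of many scales. We first show that $n$ well separated scales conceal a signal of strength $a$ almost equal to $\sqrt{2\log n}$.

In the setting of Section 5, put
$$a^2=\frac{2(1-2\eta)}{1+\eta}\log n,\qquad\ell_j=\exp\big(-(n+j)n^\eta\big),\qquad\delta_j=\frac{a\sigma\ell_j}{\sqrt K},\qquad1\le j\le n. \tag{20}$$
Construct the corresponding $\xi^j,\theta^j,M_j,Z_j,\Omega_0^j,\rho_j,P_j$ from the same $Y$ and $W^0$, with independent initial values $\xi^j_0$.

**Proposition 5 (Concealment among Scales)** *As $n\to\infty$, uniformly over Borel sets $F$,*
$$\frac1n\sum_{j=1}^nP_j(\text{the observed path lies in }F)\ge Q(Y\in F)-o(1).$$

*Proof.* Let $\tilde Z_j=Z_j$ on $\Omega_0^j\cap\{Z_j\le n^{1-\eta}\}$, and $\tilde Z_j=0$ elsewhere. By (17), it suffices to prove that $n^{-1}\sum\tilde Z_j\to1$ in $L_2(Q)$.

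We start with the first moments. We have $[M_j]/2\le(1-2\eta)\log n$. Under the probability $Z_j\,dQ$, the variable $\log Z_j-[M_j]/2$ is a centered Itô integral with variance at most $2\log n$. Chebyshev's inequality and Proposition 2 give
$$0\le1-E_Q\tilde Z_j\le\frac2{\eta^2\log n}+Cn\ell_j^2\to0 .$$
The diagonal second moments satisfy $E_Q\tilde Z_j^2\le n^{1-\eta}$.

Now let $j<k$ and $\Gamma=\int_0^1\theta^j\cdot\theta^k\,dt$. By Lemma 2(b), we may apply Lemma 2(c) to $\xi^k$ with $H=\nabla U(\xi^j)$ and $h=\ell_j$. This gives
$$E_Q|\Gamma|\le Ca^2\big((\ell_k/\ell_j)^{1/2}+\ell_1^2\big)\le C(\log n)\exp(-n^\eta/2).$$
The product $Z_jZ_k$ equals $\exp([M_j,M_k])$ times the stochastic exponential of $M_j+M_k$, which has mean 1. On $\Omega_0^j\cap\Omega_0^k$ we have $[M_j,M_k]=\Gamma$. Therefore
$$E_Q\tilde Z_j\tilde Z_k\le e^{1/n}+n^2\,Q(\Gamma>1/n)\le e^{1/n}+n^3E_Q|\Gamma|=1+o(1),$$
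uniformly in $j<k$. The average of the $\tilde Z_j$ thus has mean $1-o(1)$ and second moment at most $1+n^{-\eta}+o(1)$. □

We next define the estimator. It examines $\hat\sigma_\ell$ as $\ell$ decreases, in the spirit of the proposal made at the end of [2], and stops when the estimates become incompatible.

**Definition 5** Fix a filter potential, a window $J=[t_0,1]$, a number $\eta\in(0,1/6]$, and a small $\rho_0$. Let $s$ be the preliminary value of Section 4. From here on put
$$\ell_j=e^{-\eta j},\qquad a_j=\sqrt{2\log j},$$
and let $j_0$ be the first index with $\ell_j\le\sqrt{\rho_0}$. Let $I_j$ be the closed interval with center $\hat\sigma_{\ell_j}$ and half-length $(1+8\eta)\,s\,v\,\ell_ja_j$. Let $\hat\jmath\le\infty$ be the supremum of the indices $j$ for which $I_{j_0}\cap\dots\cap I_j\ne\emptyset$. The *adaptive estimator* is the left endpoint of the intersection of the $I_j$ with $j_0\le j\le\hat\jmath$. □

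This intersection is nonempty, by compactness if $\hat\jmath=\infty$. The estimator uses neither $\rho$ nor $\bar b$. The number $\rho_0$ only fixes the coarsest scale, and the true accuracy may be arbitrarily smaller.

**Theorem 1 (Exact Price of an Unknown Accuracy)** *Let $2\le p\le\infty$, and let $\varphi$ be given by* (1). *For $c>0$ and $0<\rho_0<1/e$, define the adaptive risk over causal models,*
$$\mathcal R(c,\rho_0)=\inf_{\hat\sigma}\ \sup_{0<\rho\le\rho_0}\ \sup_{\mathcal C(\rho)}P\Big(|\hat\sigma-\sigma|>c\sqrt\sigma\,\varphi(\rho)\Big).$$

1. *If $c>\Lambda_p^{-1/4}$, then $\mathcal R(c,\rho_0)\to0$ as $\rho_0\to0$. This is achieved by the estimator of Definition 5, with $U$, $t_0$ and $\eta$ chosen according to $c$.*
2. *If $c<\Lambda_p^{-1/4}$, then $\mathcal R(c,\rho_0)\ge1/2$ for every $\rho_0$. This remains true if the hidden process is known to be a stationary OU process with a given $\gamma$ as in Section 2.*

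*Proof.* **Part 1.** By (8), choose $U$ and $t_0$ with $4v\beta<c^2$. Consider a model in $\mathcal C(\rho)$ with $0<\rho\le\rho_0$. All limits below are taken as $\rho_0\to0$, so that $j_0\to\infty$. They are uniform in $\rho$ and in the model.

Put $w_j=\sigma v\ell_ja_j$, and let $j^*$ be the largest index for which
$$\beta\rho/\ell_j\le w_j,\qquad\text{that is,}\qquad\beta\rho\le\sigma v\ell_j^2a_j. \tag{21}$$
For small $\rho_0$ we have $j^*\ge j_0$, because $\ell_{j_0}^2\ge e^{-2\eta}\rho_0$ and $a_{j_0}\to\infty$. Also $\ell_{j+1}^2a_{j+1}\le e^{-\eta}\ell_j^2a_j$ for $j\ge j_0$. Hence
$$\beta\rho/\ell_j\le e^{-\eta(j^*-j)}w_j,\qquad j_0\le j\le j^*. \tag{22}$$

Fix an integer $k$ with $e^{-\eta k}\le\eta$. Call an index $j\in[j_0,j^*]$ *near* if $j>j^*-k$, and *far* otherwise. Let $N_j$ be the variable $N$ at scale $\ell_j$. With probability tending to 1, the following statements hold together.

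- We have $|s-\sigma|\le\omega$ and $(1+\eta)^{-1}\le s/\sigma\le1+\eta$, by (15).
- None of the events $E_{\ell_j}$ with $j_0\le j\le j^*$ occurs. Indeed, their probabilities sum to at most $C(\ell_{j_0}+\rho/\ell_{j^*})\le C(\ell_{j_0}+w_{j^*})\to0$.
- We have $|b|_2\le\sqrt{a_{j_0}}$, by Markov's inequality.
- We have $|N_j|\le(1+\eta)a_j$ for all far $j$, and $|N_j|\le\eta a_j$ for all near $j$. By (10) and (14), the probability that this fails while the first two statements hold is at most $2\sum_{j\ge j_0}j^{-1-\eta}+2k\,j_0^{-\eta^2/2}\to0$.

On this event, for small $\rho_0$, inequalities (9) and (10) give
$$|\hat\sigma_{\ell_j}-\sigma|\le(1+\eta)\frac{\beta\rho}{\ell_j}+(1+\eta)\sigma v\ell_j|N_j|+\eta w_j.$$
By (22), the right side is at most $(1+4\eta+2\eta^2)w_j$ for far $j$, and at most $(1+3\eta+\eta^2)w_j$ for near $j$. Both are at most $(1+6\eta)w_j\le(1+8\eta)sv\ell_ja_j$.

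Thus $\sigma\in I_j$ for all $j_0\le j\le j^*$. It follows that $\hat\jmath\ge j^*$, so $\hat\sigma$ and $\sigma$ both lie in $I_{j^*}$, and
$$|\hat\sigma-\sigma|\le2(1+8\eta)(1+\eta)\,w_{j^*}.$$

Since (21) fails at $j^*+1$, we have $w_{j^*}^2\le e^{2\eta}\sigma v\beta\rho\,a_{j^*}$. Since it holds at $j^*$, we have $j^*\le C\log(1/\rho)$. For small $\rho_0$ this gives $a_{j^*}\le(1+\eta)\sqrt{2\log\log(1/\rho)}$. Altogether,
$$|\hat\sigma-\sigma|\le(1+8\eta)(1+\eta)^{3/2}e^\eta\,(4v\beta)^{1/2}\sqrt\sigma\,\varphi(\rho).$$
For $\eta$ small enough, the right side is less than $c\sqrt\sigma\,\varphi(\rho)$.

**Part 2.** Fix an estimator $\hat\sigma$, and let $R$ be its maximal error probability. The exact model $Q$ belongs to every $\mathcal C(\rho)$. Letting $\rho\to0$ therefore gives
$$R\ge Q(\hat\sigma\ne\sigma). \tag{23}$$

Now consider the models $P_j$ defined by (20). Their accuracies $\rho_j$ tend to 0 uniformly in $j$, and $\log\log(1/\rho_j)\le(1+\eta)\log n+C$. By (18) and (20), uniformly in $j$,
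$$\delta_j^4\ge(1-o(1))\,\frac{1-2\eta}{(1+\eta)^4}\,\frac{\sigma^2\varphi(\rho_j)^4}{Km^2}.$$
Since $c^4<1/\Lambda_p$, Lemma 1 allows us to choose $\eta$ and $U$ so that, for large $n$ and all $j$,
$$\delta_j>c\sqrt{\sigma+\delta_j}\;\varphi(\rho_j).$$
The true constant under $P_j$ is $\sigma+\delta_j$, so the event $\{\hat\sigma=\sigma\}$ is an error under each $P_j$. Proposition 5 then gives, as $n\to\infty$,
$$R\ge Q(\hat\sigma=\sigma). \tag{24}$$
Adding (23) and (24) yields $R\ge1/2$. □

The proof shows where the iterated logarithm comes from. An estimator which works for every $\rho$ must, with high probability, return the exact value of $\sigma$ on exact data. It must then ignore the largest random fluctuation among about $\log(1/\rho)$ nearly independent scales. A genuine discrepancy of the same size is ignored as well.

Causality is used for the constant, but it is not needed for the rate.

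**Corollary 1 (Arbitrary Approximations)** *In the definition of $\mathcal R$, replace $\mathcal C(\rho)$ by the class of all models of accuracy $\rho$, causal or not. Then part 2 of Theorem 1 remains true, and $\mathcal R(c,\rho_0)\to0$ as $\rho_0\to0$ for all sufficiently large $c$.*

*Proof.* Enlarging the class preserves the lower bound. For the upper bound take $U=|x|^2/2$ and $J=[1/2,1]$. Then $\hat\sigma_\ell$ is a seminorm of $Y$, bounded by $C|Y|_2/\ell$ by Young's inequality. Hence, for a constant $\beta'$,
$$|\hat\sigma_\ell(Y)-\hat\sigma_\ell(X)|\le\beta'\rho/\ell.$$
Apply Proposition 1 to the exact data $X$, with $s=\sigma$. We obtain (9) and (10) for $\hat\sigma_\ell(Y)$, with $\beta'$ in place of $\beta$. Use $\sigma_+$ instead of $s$ in the lengths of the intervals $I_j$. The proof of part 1 then applies, with an additional factor $\sigma_+/\sigma_-$ in the final bound. □

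## 8 Comparison with Sub-sampling and Linear Filters

Sub-sampled quadratic variations, their averages over shifted grids, and their analogues for linearly filtered data are all quadratic forms in $Y$. We show that such forms lose a definite factor when the errors are bounded. In this section $d=1$, $\|x\|=|x|$, $p=\infty$ and $X=\sigma W$.

**Proposition 6 (Limitation of Quadratic Estimators)** *Let $\nu(f,g)=\iint f_ug_t\,\nu(du,dt)$, where $\nu$ is a finite symmetric signed measure on $[0,1]^2$ with $E\nu(W,W)=1$. Then*
$$\operatorname{sd}\big(\nu(X,X)\big)\cdot\sup_Y\big|E\nu(Y,Y)-\sigma^2\big|\ge\sqrt{8/\pi}\;\sigma^3\rho,$$
*where $\operatorname{sd}$ is the standard deviation, and $Y$ ranges over causal processes with $|Y_t-X_t|\le\rho$ for all $t$.*

*Proof.* Let $R$ be causal with $|R_t|\le1$. The expectations of $\nu(Y,Y)$ for $Y=X\pm\rho R$ differ by $4\sigma\rho\,E\nu(W,R)$. It therefore suffices to prove that, for every $\nu$,
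$$\operatorname{sd}\big(\nu(W,W)\big)\cdot\sup_RE\nu(W,R)\ge\sqrt{2/\pi}\,\big(E\nu(W,W)\big)^2. \tag{25}$$

Suppose first that $\nu$ has a smooth density. Put
$$k(u,t)=\nu([u,1]\times[t,1]),\qquad f(t)^2=\int_0^tk(u,t)^2du,\qquad g(t)^2=\int_0^t(\partial_tk(u,t))^2du,$$
with $f,g\ge0$. The form $\nu(W,W)$ equals $\int_0^1k(t,t)\,dt+2\int_0^1\!\int_0^tk\,dW_u\,dW_t$, so its standard deviation is $2|f|_2$.

Also $\nu(W,R)=-\int_0^1R_t\big(\int_0^1\partial_tk\,dW_u\big)dt$. The causal choice $R_t=-\operatorname{sign}\int_0^t\partial_tk\,dW_u$ gives
$$E\nu(W,R)=\sqrt{2/\pi}\int_0^1g\,dt.$$

Now $(f^2)'\ge k(t,t)^2-2fg$, and $f(0)=f(1)=0$. For $f_\delta=(f^2+\delta)^{1/2}$ we get $f_\delta'\ge k(t,t)^2/(2f_\delta)-g$. Integrating and using the Cauchy-Schwarz inequality,
$$\int_0^1g\,dt\ge\int_0^1\frac{k(t,t)^2}{2f_\delta}\,dt\ge\frac{\big(\int_0^1k(t,t)\,dt\big)^2}{2|f_\delta|_2}.$$
Letting $\delta\to0$ proves (25).

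For general $\nu$, apply this to the form $\nu(\Pi\,\cdot,\Pi\,\cdot)$, where $\Pi$ is convolution with a smooth probability density on $[0,\delta]$ and paths are extended by 0 to negative times. The process $\Pi R$ is again causal and bounded by 1, and $E\sup_t|\Pi W_t-W_t|^4\to0$. Hence (25) passes to the limit. □

By Proposition 1, the Gaussian term of $\hat\sigma_\ell^2$ has asymptotic standard deviation $2\sigma^2v\ell$, and its systematic term is asymptotically at most $2\sigma\beta\rho/\ell$. Their product $4v\beta\sigma^3\rho$ can be brought down to any value above $(2/\pi)\sigma^3\rho$, by (8). The bound of Proposition 6 is larger by the factor $\sqrt{2\pi}$. On a record of length $T$ both products are divided by $\sqrt T$. By this criterion, an unbiased quadratic estimator needs a record $2\pi$ times longer than the nonlinear filter.

## 9 A practical example: the OU Process on Long Time Intervals

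We return to the problem of [2], in which both $\gamma$ and $\sigma$ are unknown and the observation time $T$ tends to infinity.

**Corollary 2 (Adaptive Estimation of the OU Parameters)** *Let $X$ be a stationary OU process in $\mathbb R^d$, with $\sigma\in S$ and $\gamma$ in a known compact subinterval of $(0,\infty)$. For each $T$, let $Y$ be causal and satisfy, almost surely,*
$$\Big(\frac1T\int_0^T\|Y_t-X_t\|^pdt\Big)^{1/p}\le\rho_T,\qquad0<\rho_T\le T^{-1/2}.$$
*Let $c>\Lambda_p^{-1/4}$. There are estimators $\hat\sigma$ and $\hat\gamma$, which do not use $\rho_T$, such that as $T\to\infty$:*

1. *$P\big(|\hat\sigma-\sigma|>c\sqrt\sigma\,\varphi(\rho_T/\sqrt T)\big)\to0$.*
2. *If $\rho_T^2\,T\log\log T\to0$, then $\sqrt T(\hat\gamma-\gamma)$ is asymptotically centered normal with variance $2\gamma/d$, the efficient variance for exact continuous observations.*

*Proof.* Fix a small $\eta\in(0,1/2)$. From the data on $[0,\eta T]$, compute the time averages $\hat r_0$ and $\hat r_1$ of $|Y_t|^2$ and $Y_t\cdot Y_{t+1}$. The same averages for $X$ are Gaussian quadratic forms with variance $O(1/T)$. By the Cauchy-Schwarz inequality, $\hat r_0$ and $\hat r_1$ therefore estimate the covariances of $X$ with $L_4$ errors $O(T^{-1/2}+\rho_T)$.

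Let $\tilde\gamma$ be the projection of $\log(\hat r_0/\hat r_1)$ on the known interval, or a fixed point of that interval if the logarithm is undefined. Then $E(\tilde\gamma-\gamma)^4\le CT^{-2}$.

Put $T'=(1-\eta)T$ and $t=\eta T+uT'$, and define for $0\le u\le1$
$$X'_u=\frac1{\sqrt{T'}}\Big(X_t+\tilde\gamma\int_{\eta T}^tY\Big),\qquad Y'_u=\frac1{\sqrt{T'}}\Big(Y_t+\tilde\gamma\int_{\eta T}^tY\Big).$$
The process $X'$ has diffusion constant $\sigma$ and drift $\sqrt{T'}\big((\tilde\gamma-\gamma)X_t+\tilde\gamma(Y_t-X_t)\big)$. The mean energy of this drift is bounded uniformly in $T$. The observable process $Y'$ is causal, with accuracy $\rho_T/((1-\eta)\sqrt T)\le2/T$. Theorem 1, applied with $\rho_0=2/T$ and a constant slightly smaller than $c$, proves the first claim.

For the second claim we may assume $\rho_T\ge1/T$. Then $\varphi(\rho_T/\sqrt T)=o(T^{-1/2})$. Define
$$\hat\gamma=\frac{d\,\hat\sigma^2}{2T^{-1}\int_0^T|Y_t|^2dt}.$$
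Up to $o_P(T^{-1/2})$, we may replace $\hat\sigma$ by $\sigma$ and $Y$ by $X$. The average $T^{-1}\int_0^T|X_t|^2dt$ is asymptotically normal, with mean $d\sigma^2/(2\gamma)$ and variance $d\sigma^4/(2\gamma^3T)$. The delta method concludes the proof. □

For the smoothed OU process of [2], with window $\varepsilon$, one has $E|Y_t-X_t|^2\le d\sigma^2\varepsilon$. By the remark on moment hypotheses in Section 2, $\hat\gamma$ (with $p=2$) is efficient whenever $\varepsilon T\log\log T\to0$. This requires no knowledge of $\varepsilon$, nor of the fact that the data were averaged. The schemes of [2] allow longer records, because they exploit that particular mechanism.

## 10 Conclusions and further research

For a constant scalar diffusion coefficient and causal errors of unknown size in $L_p$, $p\ge2$, Theorem 1 gives the best attainable accuracy together with its constant. The scale of analysis can be selected from the data, and compared with Proposition 3 this costs a factor of order $(\log\log(1/\rho))^{1/4}$. By Proposition 4, the accuracy thus achieved cannot be certified from the data.

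These are worst case results, and a known approximation mechanism may permit faster rates. We have not determined the exact adaptive constant for anticipating errors, or for matrix valued and state dependent diffusion coefficients. The range $p<2$ is not treated, because our control of the quadratic remainder in (11) uses the $L_2$ norm of the error. Systems which converge only in law, such as the additive triad of [2], enter our framework only after a coupling with their limit has been constructed.

## 11 Appendix: Nearly Optimal Potentials

We prove Lemma 1.

**The case $p<\infty$.** Let $F=\|x\|^p$. Let $\psi>0$ be the normalized ground state of $-\nabla^2+F$, with energy $\lambda$. Put $K_0=\int|\nabla\psi|^2$ and $m_0^p=\int F\psi^2$.

Dilating a normalized function by the factor $t$ changes its energy $K+m^p$ into $t^{-2}K+t^pm^p$. The minimum over $t$ is an increasing function of $Km^2$. Hence $\psi$ minimizes $Km^2$, and its optimal dilation is $t=1$. This gives
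$$K_0m_0^2=\Lambda_p,\qquad2K_0=p\,m_0^p,\qquad K_0+m_0^p=\lambda, \tag{26}$$
and the formula for $\Lambda_p$ in Section 2 follows.

Since $\|\nabla F\|_*=p\|x\|^{p-1}$ almost everywhere, the $L_q(\psi^2dx)$ norm of $\|\nabla F\|_*$ is $G_0=pm_0^{p-1}$. By (26),
$$G_0/(2K_0^{3/2})=\Lambda_p^{-1/2}.$$
It thus suffices to find filter potentials for which $(K,m,G)\to(K_0,m_0,G_0)$.

Mollify the convex function $\inf_{x'}(F(x')+n|x-x'|^2)$ at scale $1/n$, add $|x|^2/n$, and call the result $F_n$. It is smooth and nonnegative, and
$$2\alpha_1^2I\le\operatorname{Hess}F_n\le2\alpha_2^2I$$
for some $0<\alpha_1\le\alpha_2$ depending on $n$. Moreover $F_n\to F$ locally uniformly, and $C^{-1}|x|-C\le F_n\le C(1+|x|^p)$ uniformly in $n$. By convexity, $|\nabla F_n|\le C(1+|x|^p)$ and $\nabla F_n\to\nabla F$ almost everywhere.

Let $\psi_n$ and $\lambda_n$ be the ground state and the energy of $-\nabla^2+F_n$, and put $U_n=-\log\psi_n$. The associated objects are $\mu_n=\psi_n^2dx$ and $V=F_n-\lambda_n$.

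We bound $\operatorname{Hess}U_n$ by the method of [6]. Consider the positive functions $f$ with
$$\alpha_1I\le\operatorname{Hess}(-\log f)\le2\alpha_2I.$$
The operator $e^{t\nabla^2}$ turns a lower or upper bound $hI$ on this Hessian into $h(1+2th)^{-1}I$. Indeed, after factoring out $e^{-h|x|^2/2}$, this says that Gaussian averaging preserves log-concavity (Prékopa's theorem) and log-convexity (Hölder's inequality). Multiplication by $e^{-tF_n}$ adds $t\operatorname{Hess}F_n$. For small $t$,
$$\frac{\alpha_1}{1+2t\alpha_1}+2t\alpha_1^2\ge\alpha_1,\qquad\frac{2\alpha_2}{1+4t\alpha_2}+2t\alpha_2^2\le2\alpha_2 .$$
The class is therefore preserved by $e^{-tF_n}e^{t\nabla^2}$. Its defining bounds are convexity inequalities, which pass to positive continuous limits in $L_2$. By Trotter's formula the class is preserved by $e^{t(\nabla^2-F_n+\lambda_n)}$. Starting from a Gaussian and letting $t\to\infty$, we see that it contains $\psi_n$. So $U_n$ is a filter potential.

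Smooth compactly supported trial functions give $\limsup\lambda_n\le\lambda$. The $\psi_n$ are then bounded in $H^1$, with $\int|x|\psi_n^2\le C$, so they are relatively compact in $L_2$. By lower semicontinuity, every limit point is a nonnegative ground state for $F$. Hence $\psi_n\to\psi$ in $L_2$ and $\lambda_n\to\lambda$.

The measures $\mu_n$ are log-concave with bounded first moments. By Borell's lemma [5], their moments of each order are bounded uniformly in $n$. We may therefore pass to the limit in $\mu_n(F)$, $\mu_n(F_n)$ and $\mu_n(\|\nabla F_n\|_*^q)$. This gives $m\to m_0$, $K=\lambda_n-\mu_n(F_n)\to K_0$ and $G\to G_0$, as required.

**The case $p=\infty$.** The constants $\Lambda_n$ increase with $n$ to a limit $\Lambda^*\le\Lambda_\infty$. By the previous case and a dilation, there are filter potentials $U_n$ with $\mu_n(\|x\|^n)=1$ and $K(U_n)\le\Lambda^*+1/n$. Thus $\mu_n(\|x\|>1+\eta)\to0$ for each $\eta>0$.

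Mollifying the norm gives a smooth convex function $\mathcal N$, with bounded first and second derivatives, such that $\|x\|\le\mathcal N(x)\le\|x\|+\eta$. On $\mathcal D=\{\mathcal N<1+3\eta\}$ define
$$H=\frac{(\mathcal N-1-2\eta)_+^3}{1+3\eta-\mathcal N},$$
and set $e^{-H}=0$ outside $\mathcal D$. The function $H$ is convex and $C^2$, vanishes on $\{\|x\|\le1+\eta\}$, and tends to infinity at $\partial\mathcal D$. Its first and second derivatives are bounded by $C(1+H)^3$.

Hence $U_n+H$ is a confining potential with $m\le1+3\eta$, and
$$K(U_n+H)\le\frac{\Big(K(U_n)^{1/2}+\mu_n\big(|\nabla H|^2e^{-2H}\big)^{1/2}\Big)^2}{\mu_n(e^{-2H})}.$$
The function $|\nabla H|^2e^{-2H}$ is bounded and vanishes on $\{\|x\|\le1+\eta\}$, and $\mu_n(e^{-2H})\to1$. Therefore $\limsup K(U_n+H)\le\Lambda^*$. As $\eta$ is arbitrary, this proves the second assertion of Lemma 1.

Using $e^{-U_n-H}$ as a Dirichlet trial function on the ball of radius $1+3\eta$, we also get $\Lambda_\infty\le(1+3\eta)^2\Lambda^*$. So $\Lambda_n\to\Lambda_\infty$. For a given filter potential, the value of $G$ for $p=\infty$ is an $L_1(\mu)$ norm, and does not exceed its value for finite $p$. The first assertion of Lemma 1 therefore follows from the case $p<\infty$. □
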